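# Conditional Treatment Effects without a Variance: A Layered Distributional Nearest-Neighbor Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outcomes such as household wealth have tails heavy enough that one observation can supply most of the estimated variance of a local treatment effect. Widening the neighborhood dilutes that observation but adds spatial bias. We ask whether the whole outcome has to be averaged over the same neighborhood. We cut the outcome into dyadic layers and give higher layers smaller distributional nearest-neighbor (DNN) orders. Suppose the conditional outcome law has a bounded $p$th moment and is $\beta$-Hölder in $k$ reporting coordinates, in the Fortet–Mourier metric of order $p$. Then the bounded-outcome rate $n^{-\beta/(2\beta+k)}$ is attainable if and only if $p>(2\beta+k)/(\beta+k)$, a threshold that is always below two. Robust averages over a single neighborhood are polynomially slower for every $p<2$. We find the exact minimax rate over a scale of smoothness conditions, including a logarithmic factor on the boundary, and attain it adaptively up to logarithms. Above the threshold, the estimator is asymptotically normal with stable full-sample nuisance fits, the frozen-score jackknife is consistent, and the largest variance share tends to zero.

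## 1. Introduction

Treatment effects on wealth, revenue or medical spending matter in the original units of the outcome, where a few very large values account for much of the mean. Conditioning on a covariate profile aggravates the difficulty, because the local sample is small and may contain one such value or none. Transforming the outcome or reporting a median removes the instability but changes the parameter.

Juergens (2026) develops DNN inference for the conditional average treatment effect (CATE) with full-sample nuisance fits and bounded scores. In the accompanying 401(k) application, one household accounts for 83 percent of the jackknife variance at the upper income profile. Reducing the DNN order from 397 to 99 brings this share down to 52 percent and doubles the radius of the neighborhood. The spatial bias of that wider neighborhood then applies to every dollar of every household's assets, although only the largest balances called for it.

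We study whether different parts of the outcome can be localized differently. A high layer of the outcome is noisy, but it contributes little to the mean. If the conditional law changes smoothly, it also contributes little to the variation of the mean across profiles, so it can be averaged over a wide neighborhood at small cost.

With one neighborhood, the costs of heavy tails and localization compound. With layered neighborhoods, and smoothness measured at the same order as the moment, only the larger cost is paid. The minimax rate is the slower of the bounded-outcome rate $n^{-\beta/(2\beta+k)}$ and the rate $n^{-(1-1/p)}$ for an unconditional mean, with an extra logarithmic factor when the two coincide. For Lipschitz dependence on two reporting coordinates, any moment above $4/3$ gives the rate $n^{-1/4}$. After undersmoothing, it also gives valid normal-reference jackknife intervals. No tail index is estimated, and neither symmetry nor regular variation is assumed.

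**Related literature.** Existing results that give the classical rate for a general conditional mean require at least a variance. Ben-Hamou and Guyader (2023) obtain optimal deviation bounds under a second moment by applying median-of-means to local averages, including bagged nearest neighbors. Dombry, Modeste and Pic (2023) are closest to our assumptions. They take the conditional law to be Hölder in the 1-Wasserstein metric and obtain the classical rate under a bound on $\int\sqrt{F(1-F)}$, which implies finite variance. With fewer moments, the classical rate is known for other centers of the distribution or under restrictions on the errors (Chichignoud and Lederer, 2014; Zhao and Yang, 2023; Schötz, 2026). Our target remains the mean, and the shape of the law may change with the covariates.

For an unconditional mean, the optimal rate under a $p$th moment is $n^{-(1-1/p)}$ (Bubeck, Cesa-Bianchi and Lugosi, 2013; Devroye et al., 2016). Under infinite-variance power tails the usual $t$-statistic is not asymptotically normal (Logan et al., 1973), and Egger, Ji and Wang (2026) document the resulting undercoverage. Hill and Chaudhuri (2024) restore normality for average treatment effects by tail trimming and bias correction. A local problem has a resource that these global problems lack: the observations outside the neighborhood carry information about its tail.

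Several ingredients have precedents. Actuaries limit the influence of large claims on a risk's own premium and spread the excess over the portfolio (Gisler, 1980). Yu and Jones (1998) use larger bandwidths for more extreme quantiles, and Young, Shah and Samworth (2026) use a second, wider window to improve the variance constant of local polynomials. Dyadic decomposition of the outcome is standard for empirical Wasserstein bounds (Fournier and Guillin, 2015). The DNN weights are those of Steele (2009), Biau, Cérou and Guyader (2010) and Demirkaya et al. (2024). Our treatment of full-sample fits adapts the deletion argument of Chen, Syrgkanis and Austern (2022) and its local version in Juergens (2026). To our knowledge, the moment threshold, the rates for $q>1$ in Theorem 5.1 and the inference result are new.

Sections 2–4 introduce the estimator and conditions, Section 5 states the results, and Section 6 verifies the conditions for a histogram learner. All proofs are in Appendices A–C.

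## 2. Conditional Effects in Layers

### 2.1 The treatment-effect problem

We observe $n$ independent copies of $W=(X,Z,T,Y)$. Here $X\in\mathbb R^k$ contains the reporting covariates, $V=(X,Z)$ is the adjustment vector, $T$ is a binary treatment and $Y=Y(T)$. The parameter of interest is the value at a fixed point $x$ of
$$\tau(u)=E[Y(1)-Y(0)\mid X=u].$$
Write $\pi_t(v)=P(T=t\mid V=v)$. Estimation of a regression function is the special case in which $Y(0)=0$ and $T$ is an independent fair coin.

### 2.2 Layer signals

Fix a unit for the outcome. Let $[y]_a$ denote $y$ clipped to $[-a,a]$, and define
$$\ell_0(y)=[y]_1,\qquad \ell_j(y)=[y]_{2^j}-[y]_{2^{j-1}},\quad j\ge1.$$
Then $y=\sum_j\ell_j(y)$ and $|\ell_j|\le 2^j$. Accordingly $\tau=\sum_j\tau_j$, where $\tau_j$ is the CATE for the bounded outcome $\ell_j(Y)$.

The nuisance parameter $\eta$ consists of the propensity and the layer regressions $\mu_{tj}(v)=E[\ell_j(Y)\mid T=t,V=v]$. The augmented inverse-probability-weighted signal for layer $j$ is
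$$\phi_j(W;\eta)=\sum_{t=0}^1(2t-1)\left[\mu_{tj}(V)+\frac{\mathbf 1\{T=t\}}{\pi_t(V)}\{\ell_j(Y)-\mu_{tj}(V)\}\right].$$
We write $\phi_j$ for its value at the truth. Under unconfoundedness, $E[\phi_j\mid X]=\tau_j(X)$. Because we cut the outcome before forming the signal, each layer is Neyman orthogonal on its own.

## 3. DNN Localization by Layer

### 3.1 Weights and estimator

At order $s$, the observation whose distance from $x$ has rank $r$ receives weight $\binom{n-r}{s-1}/\binom ns$. Denote the weight of observation $i$ by $w_{s,i}$, and put $A_s(z)=\sum_iw_{s,i}z_i$ for an array $z$. Smaller orders give wider neighborhoods.

Choose a base order $s<n$, an exponent $\kappa\in(0,1)$ and a top layer $J$ with $2^{\kappa J}\le s$. Given a nuisance fit $\hat\eta$, the layered estimator is
$$\hat\tau=\sum_{j=0}^J\sum_{i=1}^n w_{s_j,i}\,\phi_j(W_i;\hat\eta),\qquad s_j=\lfloor s2^{-\kappa j}\rfloor. \tag{3.1}$$
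It is a sum of $O(\log n)$ ordinary DNN estimators that share one distance sort.

### 3.2 Choice of orders

Put $b=\beta/k$. Under the conditions below, with moment order $p$ and smoothness order $q$, layer $j$ has standard deviation and spatial bias of order at most
$$\sqrt{s/n}\;2^{(2-p-\kappa)j/2}\qquad\text{and}\qquad s^{-b}\,2^{(\kappa b-q+1)j}.$$
Both sequences are summable when
$$2-p<\kappa<\min\{1,(q-1)/b\}. \tag{3.2}$$
Such a $\kappa$ exists exactly when
$$\Lambda=(q-1)k-(2-p)\beta$$
is positive. If $q=p$, this means $p>p^*=(2\beta+k)/(\beta+k)$. The single choice $\kappa=k/(k+\beta)$ then satisfies (3.2) for every $p>p^*$.

## 4. Conditions for Local Inference

### 4.1 Design, moments and smoothness

**Condition 4.1 (Design).** Treatment is independent of $(Y(0),Y(1))$ given $V$, and $\pi_t\ge\underline\pi$ for $t=0,1$, with $\underline\pi\in(0,1/2]$. The function $G(r)=P(\|X-x\|\le r)$ is continuous, and $G(r)\ge c_0r^k$ for $0<r\le r_0$, with $c_0,r_0\in(0,1]$.

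We measure smoothness by the Fortet–Mourier distance between distribution functions,
$$\mathrm{FM}_q(F,F')=\int(1\vee|y|)^{q-1}|F(y)-F'(y)|\,dy .$$
For $q=1$ this is the 1-Wasserstein distance.

**Condition 4.2 (Moments and smoothness).** Let $1<p<2$, $1\le q\le p$, $0<\beta\le1$ and $M,L>0$. The laws $F_{t,u}$ of $Y(t)$ given $X=u$ have versions such that, for all $u,v$ in the support of $X$,
$$\int|y|^p\,dF_{t,u}(y)\le M,\qquad \mathrm{FM}_q(F_{t,u},F_{t,v})\le L\|u-v\|^\beta .$$

The leading case is $q=p$. For any coupling $(Y,Y')$ of $F$ and $F'$, the difference $|F(y)-F'(y)|$ is at most the probability that $y$ lies between $Y$ and $Y'$. When the $p$th moments are bounded, Hölder's inequality therefore gives
$$\mathrm{FM}_p(F,F')\le E\big[|Y-Y'|(1\vee|Y|\vee|Y'|)^{p-1}\big]\le C\|Y-Y'\|_{L^p}. \tag{4.1}$$
Thus $q=p$ is available whenever $Y(t)=g_t(X,\zeta)$, with $\zeta$ independent of $X$ and $u\mapsto g_t(u,\zeta)$ bounded and Hölder in $L^p$. This covers location–scale models with bounded Hölder coefficients and any error law in $L^p$. It also covers Pareto outcomes whose tail index is a Hölder function of $X$ with infimum above $p$.

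### 4.2 Oracle covariance

The remaining two conditions are used only for inference.

**Condition 4.3 (Oracle signals).** We have $E[|Y(t)|^p\mid V]\le M$. For all $j,l$, the covariance $C_{jl}(u)=\operatorname{Cov}(\phi_j,\phi_l\mid X=u)$ has a version continuous at $x$, and $C_{jj}(x)>0$ for some $j$.

### 4.3 Prediction and deletion

Put $N=2n/s$, the asymptotic effective sample size of the bottom layer. For $|I|\le2$, let $\hat\eta^{[-I]}$ be the fit computed from the observations outside $I$ and a common independent seed. The estimator uses only the full fit, $I=\varnothing$. Prediction error in the neighborhood of layer $j$ is measured by
$$\rho_{\pi j}^2=E\sum_iw_{s_j,i}(\hat\pi_1^{[-i]}-\pi_1)^2(V_i),\qquad \rho_{\mu j}^2=E\sum_{i,t}w_{s_j,i}(\hat\mu_{tj}^{[-i]}-\mu_{tj})^2(V_i).$$

**Condition 4.4 (Prediction and deletion).**

(a) All fits satisfy $\hat\pi_1=1-\hat\pi_0\in[\underline\pi,1-\underline\pi]$ and $|\hat\mu_{tj}|\le a_j$, for a fixed summable sequence $(a_j)$.

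(b) For each fixed $j$, $\rho_{\pi j}+\rho_{\mu j}\to0$. Moreover, $\sqrt N\sum_{j\le J}\rho_{\pi j}\rho_{\mu j}\to0$.

(c) On an event $E_n$, removing one more observation from any fit with $|I|\le1$ changes $\hat\pi_1$ by at most $\delta_\pi$ and $\hat\mu_{tj}$ by at most $\delta_j$, in supremum norm. These bounds are deterministic, and
$$\sqrt N\Big(\delta_\pi+\sum_{j\le J}\delta_j\Big)\to0,\qquad N4^JP(E_n^c)\to0 .$$

These are the usual product-rate and stability requirements, summed over layers. With a known propensity the product requirement is void.

## 5. Estimation and Inference

### 5.1 Minimax rates

Let $\mathcal P_{p,q}$ be the class of laws satisfying Conditions 4.1 and 4.2 with fixed constants. In this subsection and the next, estimators may use the propensity, and risk means root mean squared error for $\tau(x)$.

**Theorem 5.1 (Minimax rate).** *The minimax risk over $\mathcal P_{p,q}$ is bounded above and below by constant multiples of*
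$$r_n=\begin{cases}n^{-\beta/(2\beta+k)},&\Lambda>0,\\[2pt] n^{-\beta/(2\beta+k)}(\log n)^{k/(2\beta+k)},&\Lambda=0,\\[2pt] n^{-\beta(p-1)/\{\beta p+k(p-q)\}},&\Lambda<0.\end{cases}$$
*In each case the rate is attained by (3.1) with the true propensity, $\hat\mu_{tj}=0$ and deterministic $(s,\kappa,J)$.*

For $q=p$, the bounded-outcome rate is therefore attainable if and only if $p>p^*$. Below the threshold the rate is $n^{-(1-1/p)}$, so the conditional effect is no harder to estimate than an unconditional mean.

For $q=1$, the theorem returns the familiar balance between the bias $s^{-b}$ and the error $(s/n)^{1-1/p}$ of a local truncated mean. Some smoothness of the tail is thus needed for any improvement. The next result shows that this smoothness does not help an estimator that uses one neighborhood.

**Proposition 5.2 (One neighborhood).** *Suppose an estimator is either*

*(a) any function of the pairs $(T_i,Y_i)$ with $\|X_i-x\|\le h$, or*

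*(b) of the form $\sum_iw_{s,i}f(T_i,Y_i)$,*

*where $h$, $s$ and $f$ are deterministic and may depend on $n$. Its worst-case risk over $\mathcal P_{p,p}$ is at least $c\,n^{-\beta(p-1)/\{\beta p+k(p-1)\}}$, even when $\pi_1=1/2$.*

Part (a) includes Huber and median-of-means estimators on a ball. Part (b) includes DNN averages with any fixed trimming or winsorizing rule. Table 1 illustrates the gap.

| Moment | Lower bound, one neighborhood | Minimax rate, attained by (3.1) |
|---|---|---|
| $p=5/4$ | $n^{-1/7}$ | $n^{-1/5}$ |
| $p=4/3$ | $n^{-1/6}$ | $n^{-1/4}\sqrt{\log n}$ |
| $p=3/2$ | $n^{-1/5}$ | $n^{-1/4}$ |

*Table 1. Rates for $k=2$, $\beta=1$ and $q=p$.*

### 5.2 Data-driven orders

The orders can be selected without knowing how heavy or how smooth the tail is. We use a variant of the interval-intersection method (Lepski, 1990; Goldenshluger and Nemirovski, 1997). It operates on the square-root scale, where the interval widths involve no unknown moments.

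Let $\ell_j^\pm$ be the positive and negative parts of $\ell_j$. For each arm $t$, each sign and each $0\le j\le\log_2n$, put $z_i=\mathbf 1\{T_i=t\}\ell_j^\pm(Y_i)/\pi_t(V_i)$ and form the intervals
$$\sqrt{A_s(z)}\pm\omega_s,\qquad \omega_s=2\sqrt{2^js\log n/(\underline\pi n)},\qquad s=1,2,4,\ldots\le n/\log n .$$
Start at zero, project successively onto these intervals in increasing order of $s$, and square the result to obtain $\hat m_{tj}^\pm$. Set
$$\tilde\tau=\sum_{t,j}(2t-1)(\hat m^+_{tj}-\hat m^-_{tj}).$$

**Theorem 5.3 (Adaptation).** *The estimator $\tilde\tau$ does not depend on $(p,q,\beta,M,L)$. Its worst-case risk over $\mathcal P_{p,q}$ is $O(r_{n/\log n})$ if $\Lambda\ne0$ and $O(r_n\log n)$ if $\Lambda=0$.*

Since this includes $q=1$, little is lost when the additional tail smoothness is absent.

### 5.3 Frozen-score inference

Let $\hat\tau^{[-i]}$ be (3.1) recomputed without observation $i$, with the same orders and the same fitted signals. The frozen-score jackknife variance and the share of observation $i$ are
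$$\hat\sigma^2=\frac{n-1}n\sum_i(\hat\tau-\hat\tau^{[-i]})^2,\qquad \mathrm{share}_i=\frac{(\hat\tau-\hat\tau^{[-i]})^2}{\sum_r(\hat\tau-\hat\tau^{[-r]})^2}.$$

**Theorem 5.4 (Pointwise inference without a variance).** *Suppose Conditions 4.1–4.4 and (3.2) hold, with $J=\lfloor\kappa^{-1}\log_2s\rfloor$. Let $s$ be deterministic with $s\to\infty$, $s/n\to0$ and $\sqrt N s^{-\beta/k}\to0$. Then*
$$\Sigma=\sum_{j,l\ge0}\frac{2\,C_{jl}(x)}{2^{\kappa j}+2^{\kappa l}}$$
*is finite and positive, and*
$$\sqrt N\{\hat\tau-\tau(x)\}\xrightarrow{d}\mathcal N(0,\Sigma),\qquad N\hat\sigma^2\xrightarrow{P}\Sigma,\qquad \max_i\mathrm{share}_i\xrightarrow{P}0 .$$
*Hence $\hat\tau\pm z_{1-\alpha/2}\hat\sigma$ has limiting coverage $1-\alpha$. Without the undersmoothing condition, $\hat\tau-\tau(x)=O_P(N^{-1/2}+s^{-\beta/k})$.*

The normalization and the undersmoothing condition are those of the bounded case. Formally setting $\kappa=0$ turns $\Sigma$ into the variance of the unlayered signal, which may be infinite.

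## 6. A Heavy-Tailed Model with a Histogram Learner

Let $k=2$, let $V$ be uniform on $[0,1]^{k_v}$ with $3\le k_v\le6$, and take $x\in(0,1)^2$. Let $\pi_1$ be Lipschitz with values in $[\underline\pi,1-\underline\pi]$. Suppose $Y(t)=g_t(V,\zeta)$, where $\zeta$ is independent of $(V,T)$ and $v\mapsto g_t(v,\zeta)$ is a Lipschitz map into $L^p$ for some $p\in(4/3,2)$.

Partition the cube into $Q^{k_v}$ equal cells, with $Q=\lceil n^{1/(2k_v)}\rceil$, and put $m_n=\underline\pi n/(2Q^{k_v})$. By a cell average we mean a sum over a cell divided by the larger of its number of terms and $m_n$.

The propensity fit is the cell average of $T$, clipped to $[\underline\pi,1-\underline\pi]$. For $2^j\le n^{1/4}$, the fit $\hat\mu_{tj}$ is the cell average of $\ell_j(Y)$ in arm $t$, clipped to $[-a_j,a_j]$. Here $a_j=a2^{-j/3}$, with $a$ large enough that $|\mu_{tj}|\le a_j$ for all $j$. For higher layers, $\hat\mu_{tj}=0$. Deleted fits keep the same tuning constants.

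**Corollary 6.1 (Full-sample histogram fits).** *Take $\kappa=2/3$ and suppose $C_{jj}(x)>0$ for some $j$. If $N\to\infty$ and $N=o(n^{1/6+1/k_v})$, the conclusions of Theorem 5.4 hold.*

For $k_v=3$ this permits every undersmoothed order, so the interval length can approach $n^{-1/4}$. For $k_v=6$ it permits the schedule $s=\lfloor n^{3/4}\rfloor$ in the series model of Juergens (2026), with the bounded errors of that model replaced by centered Pareto errors of index $3/2$.

## 7. Conclusion

A dominant observation in a local estimate need not force a choice between a wider neighborhood and a different parameter. When the conditional law varies smoothly, widening the neighborhood only for the upper layers recovers the rate and the normal inference of the bounded case, down to a sharp moment threshold below two.

Our results are pointwise and concern $\beta\le1$. The minimax statements take the propensity as known, and the intervals use deterministic orders. We have not studied finite-sample coverage or the choice of the outcome unit, which affects the constants.

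## Appendix A. Technical Lemmas

Constants $c,C$ do not depend on $n$ or on the layer. In Sections B.1–B.4 they are also uniform over $\mathcal P_{p,q}$. The variables $U_i=G(\|X_i-x\|)$ are independent and uniform on $(0,1)$. Define
$$m^\pm_{tj}(u)=\int\ell_j^\pm\,dF_{t,u},\qquad e_j=\sum_t(m^+_{tj}+m^-_{tj}),$$
so that $\tau_j=\sum_t(2t-1)(m^+_{tj}-m^-_{tj})$ and $|\tau_j|\le e_j$.

**Lemma A.1 (Layer means).** *We have $\sum_j2^{(p-1)j}|\ell_j(y)|\le C(1+|y|^p)$ and*
$$|m^\pm_{tj}(u)-m^\pm_{tj}(v)|\le 2^{1-(q-1)j}\,\mathrm{FM}_q(F_{t,u},F_{t,v}).$$
*Consequently, under Conditions 4.1 and 4.2,*
$$\sup_u\sum_j2^{(p-1)j}e_j(u)\le C,\qquad |m^\pm_{tj}(X_i)-m^\pm_{tj}(x)|\le C2^{-(q-1)j}U_i^b. \tag{A.1}$$

*Proof.* For $j\ge1$, $|\ell_j(y)|\le2^j\mathbf 1\{|y|>2^{j-1}\}$. Summing a geometric series gives the first claim and the first part of (A.1).

Let $\mathcal I_0=(0,1]$ and $\mathcal I_j=(2^{j-1},2^j]$. Then $\ell_j^\pm(y)=\int_{\mathcal I_j}\mathbf 1\{\pm y>z\}\,dz$. The second claim follows because $(1\vee z)^{q-1}\ge2^{(q-1)j-1}$ on $\mathcal I_j$.

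If $\|X_i-x\|\le r_0$, then $\|X_i-x\|^\beta\le(U_i/c_0)^b$. Otherwise $U_i\ge c_0r_0^k$, while the moment bound gives $\mathrm{FM}_q\le2(1+M)$. In both cases $\mathrm{FM}_q(F_{t,X_i},F_{t,x})\le CU_i^b$. ∎

**Lemma A.2 (Rank weights).** *The weights $w_{s,i}$ sum to one, are at most $s/n$, and have mean rank $(n+1)/(s+1)\le n/s$. For fixed $a>0$, $EA_s(U^a)\asymp s^{-a}$. If $s\to\infty$, $s/n\to0$, $s'/s\to\lambda'>0$ and $s''/s\to\lambda''>0$, then*
$$\frac ns\sum_iw_{s',i}w_{s'',i}\to\frac{\lambda'\lambda''}{\lambda'+\lambda''}.$$

*Proof.* The weights are the law of the smallest rank in a uniform random $s$-subset, and $EA_s(U^a)$ is the $a$th moment of the minimum of $s$ uniforms. This gives the first claims.

At order $s'$, rank $r\le n-s'+1$ has weight $(s'/n)\prod_{l=1}^{r-1}\{1-(s'-1)/(n-l)\}$. At $r=\lceil tn/s\rceil$, this weight times $n/s$ tends to $\lambda'e^{-\lambda't}$ and is eventually at most $Ce^{-\lambda't/2}$ for all $t>0$. Dominated convergence gives the limit. ∎

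The next lemma refines the jackknife inequality of Juergens (2026) by separating its diagonal part. Let $\Delta_s(z)\in\mathbb R^n$ have entries $A_s(z)-A_s^{[-i]}(z)$, where $A_s^{[-i]}$ is the order-$s$ average without observation $i$.

**Lemma A.3 (Frozen deletions).** *For $1\le s<n$ there is a matrix $\Xi_s$, depending only on the ranks, such that $\Delta_s(z)_i=w_{s,i}z_i+(\Xi_sz)_i$ for every array $z$, and*
$$\|\Xi_s\|_F^2\le\frac{s^2}{n(n-s)},\qquad \|\Delta_s(z)\|^2\le\frac{4s}{n-s}A_s(z^2).$$

*Proof.* Label the observations by rank. Let $S$ be a uniform random $s$-subset and $R=\min S$, with probabilities in this proof referring to $S$. Then $A_s(z)=Ez_R$ and $A_s^{[-i]}(z)=E[z_R\mid i\notin S]$. Bayes' rule gives
$$\Delta_s(z)_i=\sum_rw_{s,r}z_r\,\frac{P(i\in S\mid R=r)-s/n}{1-s/n},$$
where sums over $r$ omit zero weights. The term $r=i$ is $w_{s,i}z_i$, and the other terms define $\Xi_s$.

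The probability $P(i\in S\mid R)$ is zero for $i<R$ and equals $P_R=(s-1)/(n-R)$ for $i>R$, with $P_R=0$ if $s=1$. Hence
$$\sum_{i\ne R}\{P(i\in S\mid R)-s/n\}^2=(s-1)P_R-2(s-1)s/n+(n-1)s^2/n^2 .$$
For $s\ge2$ we have $R<n$, so $EP_R=P(n\in S)=s/n$. For every $s$, the display therefore has expectation $(s/n)(1-s/n)$. It follows that
$$\sum_{i,r}\Xi_{s,ir}^2/w_{s,r}=s/(n-s).$$
Together with $w_{s,r}\le s/n$, this gives the Frobenius bound. Cauchy–Schwarz in each row gives $\|\Xi_sz\|^2\le sA_s(z^2)/(n-s)$. The diagonal part has squared norm at most $sA_s(z^2)/n$, which completes the proof. ∎

**Lemma A.4 (Two standard inequalities).**

*(a) If $S$ is a sum of independent variables in $[0,a]$, then $P(|\sqrt S-\sqrt{ES}|>\omega)\le2e^{-\omega^2/a}$.*

*(b) For two laws, $|E_1f-E_0f|^2\le\chi^2(P_1,P_0)\operatorname{Var}_0f$. If $\chi^2(P_1,P_0)\le1/n$ and the targets differ by $D$, every estimator based on $n$ observations has risk at least $D/4$ under one of the laws.*

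*Proof.* For (a), put $m=ES$. The Chernoff bound for either tail at $y$ is $\exp[-\{y\log(y/m)-y+m\}/a]$. The expression in braces is at least $(\sqrt y-\sqrt m)^2$, because $\log(y/m)\ge2(1-\sqrt{m/y})$.

The first part of (b) is Cauchy–Schwarz. The $n$-fold products have $\chi^2$ divergence at most $e-1$, so $D$ is at most $2+\sqrt{e-1}$ times the larger risk. ∎

## Appendix B. Proofs of the Results

### B.1 Upper bound in Theorem 5.1

The signals are $\psi_j=(2T-1)\ell_j(Y)/\pi_T(V)$. They satisfy $E[\psi_j\mid X]=\tau_j(X)$, $|\psi_j|\le2^j/\underline\pi$ and $E[|\psi_j|\mid X]=e_j(X)$. Write
$$\hat\tau-\tau(x)=\sum_{j\le J}A_{s_j}\{\psi_j-\tau_j(X)\}+B,\qquad B=\sum_{j\le J}A_{s_j}\{\tau_j(X)-\tau_j(x)\}-\sum_{j>J}\tau_j(x).$$
Since $s_j\ge s2^{-\kappa j}/2$, Lemmas A.1 and A.2 give
$$\big(EA_{s_j}[\{\tau_j(X)-\tau_j(x)\}^2]\big)^{1/2}\le Cs^{-b}2^{(\kappa b-q+1)j}. \tag{B.1}$$
By the Jensen and Minkowski inequalities,
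$$\|B\|_{L^2}\le Cs^{-b}\sum_{j\le J}2^{(\kappa b-q+1)j}+C2^{-(p-1)J}. \tag{B.2}$$

Given $X_1,\ldots,X_n$, the first term of the error is a sum over $i$ of independent centered variables. Its second moment $\mathcal V$ therefore satisfies
$$\mathcal V\le2E\sum_i\sum_{l\le J}w_{s_l,i}|\psi_{li}|\sum_{j\le l}w_{s_j,i}|\psi_{ji}|\le C\frac sn\sum_{l\le J}2^{(1-\kappa)l}\,EA_{s_l}\{e_l(X)\}. \tag{B.3}$$
Here we used $w_{s_j,i}|\psi_{ji}|\le C2^{(1-\kappa)j}s/n$ and $\kappa<1$. By (A.1), it follows that $\mathcal V\le C(s/n)\sum_{l\le J}2^{(2-p-\kappa)l}$.

*Case $\Lambda>0$.* Take $\kappa$ as in (3.2), $s=n^{1/(1+2b)}$ and $J=\lfloor\kappa^{-1}\log_2s\rfloor$. Both geometric series are bounded, and $2^{-(p-1)J}\le Cs^{-(p-1)/\kappa}\le Cs^{-b}$. The risk is at most $C(s^{-b}+\sqrt{s/n})\le Cr_n$.

*Case $\Lambda<0$.* Take $(q-1)/b<\kappa<2-p$. Let $J$ be the largest integer with $2^{\{p+(p-q)/b\}J}\le n$, and put $s=2^{\{\kappa+(p-q)/b\}J}$, so that $2^{\kappa J}\le s<n$. Both series are dominated by their last terms. Substitution gives $\|B\|_{L^2}+\sqrt{\mathcal V}\le C2^{-(p-1)J}\le Cr_n$.

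*Case $\Lambda=0$.* Take
$$\kappa=2-p=(q-1)/b,\qquad s=(n\log^2n)^{1/(1+2b)},\qquad J=\lfloor b\log_2s/(p-1)\rfloor .$$
Then $2^{\kappa J}\le s^{(q-1)/(p-1)}\le s$, and (B.2) is at most $Cs^{-b}\log n$. The second part of (A.1) gives $EA_{s_l}\{e_l(X)\}\le e_l(x)+Cs^{-b}$. Thus (B.3) yields
$$\mathcal V\le C\frac sn\Big\{\sum_l2^{(p-1)l}e_l(x)+s^{-b}2^{(p-1)J}\Big\}\le C\frac sn .$$
Finally, $s^{-b}\log n=\sqrt{s/n}=r_n$. ∎

### B.2 Lower bound in Theorem 5.1

Translate so that $x=0$. Let $X$ be uniform on the unit ball, $Z$ constant, $T$ an independent fair coin and $Y(0)=0$. Put $c_*=\min\{1/2,M/2,L\}$. Choose levels $1\le y_1<\cdots<y_K$ and radii $0=h_0<h_1<\cdots<h_K$ such that
$$\sum_{j=1}^Ky_j^{p-q}h_j^\beta\le1,\qquad K\sum_{j=1}^Ky_j^{p-2q}h_j^{2\beta+k}\le\frac1n. \tag{B.4}$$
Let $g_j(u)$ be the length of $[h_{j-1}^\beta,h_j^\beta]\cap[\|u\|^\beta,\infty)$. For $\iota\in\{0,1\}$, define $P_\iota$ by
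$$P_\iota\{Y(1)=y_j\mid X=u\}=c_*\{y_j^{-p}/K+\iota\,y_j^{-q}g_j(u)\},$$
with the remaining mass at zero.

By (B.4), the conditional $p$th moment is at most $2c_*$, and hence so is the total mass away from zero. We have $\int_0^y(1\vee z)^{q-1}dz\le y^q$ for $y\ge1$, and the intervals defining the $g_j$ do not overlap. Therefore
$$\mathrm{FM}_q(F_{1,u},F_{1,v})\le c_*\sum_j|g_j(u)-g_j(v)|\le c_*\big|\|u\|^\beta-\|v\|^\beta\big|\le L\|u-v\|^\beta .$$
Both laws thus belong to $\mathcal P_{p,q}$.

Given $X=u$, the nonzero atoms contribute $c_*K\sum_jy_j^{p-2q}g_j(u)^2$ to the $\chi^2$ divergence. The atom at zero has $P_0$-mass at least $1/2$, so by Cauchy–Schwarz it contributes no more than this. Since $g_j(u)\le h_j^\beta\mathbf 1\{\|u\|\le h_j\}$, (B.4) gives $\chi^2(P_1,P_0)\le1/n$. By Lemma A.4(b), the minimax risk is at least
$$\frac{c_*}4\sum_{j=1}^Ky_j^{1-q}(h_j^\beta-h_{j-1}^\beta). \tag{B.5}$$

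For $\Lambda>0$, take $K=1$, $y_1=1$ and $h_1=n^{-1/(2\beta+k)}$. For $\Lambda<0$, take $K=1$, $y_1=n^{1/\{p+(p-q)/b\}}$ and $h_1^\beta=y_1^{q-p}$. In both cases (B.4) holds and (B.5) equals $c_*r_n/4$.

For $\Lambda=0$ we have $q>1$, and we perturb logarithmically many layers at once. Take
$$K=\Big\lfloor\frac{b\log_2n}{2+4b}\Big\rfloor,\qquad h=(nK^2)^{-1/(2\beta+k)},\qquad y_j=2^j,\qquad h_j^\beta=2^{(q-1)j}h^\beta\quad(1\le j\le K).$$
The first sum in (B.4) is at most $C2^Kh^\beta$, which tends to zero. Because $(q-1)/b=2-p$, every term of the second sum equals $h^{2\beta+k}$. Hence (B.4) holds for large $n$. The bound (B.5) is at least $cKh^\beta$, which has order $r_n$. ∎

### B.3 Proof of Proposition 5.2

Use the design and the constant $c_*$ of Section B.2. In case (a), we may assume $h\le1$; put $s=h^{-k}$ and let $\nu$ be uniform on the ball of radius $h$. In case (b), let $\nu$ be the law of the nearest of $s$ independent draws of $X$. In both cases $\bar g=\int\|u\|^\beta d\nu(u)\ge cs^{-b}$.

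First let $Y(1)$ be Bernoulli, with success probability $c_*\|X\|^\beta$ under one law and $c_*\bar g$ under another. Both laws lie in $\mathcal P_{p,p}$ and give the same outcome distribution after mixing over $\nu$. The estimator has the same expectation under both, while the targets differ by $c_*\bar g$. Its worst-case risk is therefore at least $cs^{-b}$.

Next put $y=\max(1,n/s)^{1/p}$. Under $P_\iota$, let $Y(1)$ be independent of $X$ and equal to $y$ with probability $(1+\iota)c_*y^{-p}$, and zero otherwise. The targets differ by $c_*y^{1-p}$, and $\chi^2(P_1,P_0)\le y^{-p}$.

In case (a), an observation is retained with probability $1/s$. The divergence of the retained data is at most $y^{-p}/s\le1/n$ per observation, so Lemma A.4(b) gives risk at least $cy^{1-p}$.

In case (b), at least half the weight lies on ranks up to $2n/s$, so $\sum_iw_{s,i}^2\ge s/(8n)$. The estimator has mean $E_\iota f$, and
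$$|E_1f-E_0f|^2\le\frac sn\operatorname{Var}_0f\le8\operatorname{Var}_0\Big(\sum_iw_{s,i}f(T_i,Y_i)\Big).$$
This again forces risk at least $cy^{1-p}$.

The risk is thus at least $c\max\{s^{-b},\min(1,s/n)^{1-1/p}\}$. Minimizing over $s$ proves the claim. ∎

### B.4 Proof of Theorem 5.3

Put $\tilde n=n/\log n$. Apply Lemma A.4(a) to the number of $U_i$ below $(\sqrt r+\sqrt{5\log n})^2/n$. With probability at least $1-2n^{-4}$, the order statistics satisfy $U_{(r)}\le(2r+10\log n)/n$ for all $r$. Then $A_s(U)\le12/s$ for all $s\le\tilde n$, and $A_s(U^b)\le Cs^{-b}$ by concavity.

Fix an arm, a sign and a layer. Write $m=m^\pm_{tj}(x)$ and $\bar m_s=A_s\{m^\pm_{tj}(X)\}$. Conditionally on $X_1,\ldots,X_n$, Lemma A.4(a) shows that the interval of order $s$ contains $\sqrt{\bar m_s}$ with probability at least $1-2n^{-4}$. All these events hold simultaneously outside a set of probability $O(n^{-4}\log^2n)$. Since $|\tilde\tau|\le Cn$, that set contributes $O(n^{-1}\log n)$ to the risk. We work on its complement.

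By (A.1), $|\bar m_s-m|\le D_s=C2^{-(q-1)j}s^{-b}$. Hence $|\sqrt{\bar m_s}-\sqrt m|\le D_s'=\min\{\sqrt{D_s},D_s/\sqrt m\}$, which decreases in $s$. After the projection at order $s$, the iterate is within $D_s'+2\omega_s$ of $\sqrt m$. A later projection, at order $s'$, moves the iterate to a point between its current value and $\sqrt{\bar m_{s'}}$, so it preserves this bound. Squaring gives, for every $s$ in the grid,
$$|\hat m^\pm_{tj}-m|\le C(D_s+\sqrt m\,\omega_s+\omega_s^2).$$

The iterate also stays in $[0,\max_s\sqrt{\bar m_s}]$, so both $\hat m^\pm_{tj}$ and $m$ are at most $C2^{-(p-1)j}$. Bounding $\min\{2^{-(p-1)j},\omega_s^2\}$ by the geometric mean, we obtain
$$|\hat m^\pm_{tj}-m|\le C\min\Big\{2^{-(p-1)j},\ 2^{-(q-1)j}s^{-b}+\sqrt{2^{(2-p)j}s/\tilde n}\Big\}.$$
Rounding down to a power of two extends this to every $s\in[1,\tilde n]$.

For $\Lambda\ne0$, take $(s_j)$ and $J$ from Section B.1 with $\tilde n$ in place of $n$. Use the second bound at $s_j$ for $j\le J$ and the first bound for $j>J$. The sums are geometric and total $O(r_{\tilde n})$.

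For $\Lambda=0$, take $\kappa=2-p$, $s=\tilde n^{1/(1+2b)}$ and $J=\lfloor\kappa^{-1}\log_2s\rfloor$. The total is $O(\tilde n^{-b/(1+2b)}\log n)$, which is $O(r_n\log n)$ because $b\le1$.

In every case, the layers above $\log_2n$ contribute $O(n^{1-p})=O(r_n)$. ∎

### B.5 Proof of Theorem 5.4

Put $\gamma=2^{(2-p-\kappa)/2}<1$. Condition 4.3 and Lemma A.1 give
$$E[|\ell_j(Y(t))|\mid V]\le C2^{-(p-1)j},\qquad E[\ell_j(Y)^2+\phi_j^2\mid V]\le C2^{(2-p)j}. \tag{B.6}$$
Enlarge the summable sequence $a_j$ so that it also bounds $|\mu_{tj}|$ and $E[|\ell_j(Y)|\mid V]$. For large $n$, Lemmas A.2 and A.3 give
$$Nw_{s_j,i}\le2\cdot2^{-\kappa j},\qquad \sqrt N\|\Delta_{s_j}(z)\|\le4\cdot2^{-\kappa j/2}A_{s_j}(z^2)^{1/2}. \tag{B.7}$$

*Fitted signals in the estimator.* For two nuisance values within the bounds of Condition 4.4(a),
$$|\phi_j(W;\eta')-\phi_j(W;\eta'')|\le C\sum_t|\mu'_{tj}-\mu''_{tj}|(V)+C|\pi_1'-\pi_1''|(V)\{|\ell_j(Y)|+a_j\}. \tag{B.8}$$
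Write $\hat\phi_{ji}=\phi_j(W_i;\hat\eta)$, and define
$$d_{ji}=\phi_j(W_i;\hat\eta^{[-i]})-\phi_{ji},\qquad \Gamma_{ji}=\delta_j+\delta_\pi\{|\ell_j(Y_i)|+a_j\},\qquad \bar\delta_j=\delta_j+a_j\delta_\pi .$$
Then $E[\Gamma_{ji}\mid V_i]\le2\bar\delta_j$ and $\sqrt N\sum_{j\le J}\bar\delta_j\to0$. On $E_n$ we have $|\hat\phi_{ji}-\phi_{ji}-d_{ji}|\le C\Gamma_{ji}$. Replacing $\hat\phi_{ji}$ by $\phi_{ji}+d_{ji}$ therefore changes $\hat\tau$ by $o_P(N^{-1/2})$.

Let $\mathcal F_i$ be generated by the seed, $V_1,\ldots,V_n$ and $(W_r)_{r\ne i}$. Direct calculation gives
$$\bar d_{ji}:=E[d_{ji}\mid\mathcal F_i]=\sum_t(2t-1)\frac{(\hat\mu_{tj}^{[-i]}-\mu_{tj})(\hat\pi_t^{[-i]}-\pi_t)}{\hat\pi_t^{[-i]}}(V_i).$$
By Cauchy–Schwarz, $E\sum_{j\le J}A_{s_j}(|\bar d_j|)\le C\sum_{j\le J}\rho_{\pi j}\rho_{\mu j}=o(N^{-1/2})$. Conditioning on $\mathcal F_i$ in (B.8) and using (B.6) also gives
$$EA_{s_j}(d_j^2)\le C2^{(2-p)j}\rho_j^2,\qquad \rho_j=\rho_{\pi j}+\rho_{\mu j}. \tag{B.9}$$

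Fix $j$ and abbreviate $w_i=w_{s_j,i}$. Put $\xi_i=d_{ji}-\bar d_{ji}$, and let $\xi_i^{(r)}$ be the same quantity computed with the fit that omits both $i$ and $r$. Given $\mathcal F_i$, both $\xi_i$ and $\xi_i^{(r)}$ are centered, while $\xi_r^{(i)}$ and the weights are fixed. The same holds with $i$ and $r$ interchanged. Hence, for $i\ne r$,
$$E[w_iw_r\xi_i\xi_r]=E\big[w_iw_r(\xi_i-\xi_i^{(r)})(\xi_r-\xi_r^{(i)})\big].$$
By (B.8), $|\xi_i-\xi_i^{(r)}|$ is at most $C\Gamma_{ji}$ on $E_n$ and at most $C2^j$ everywhere. The variables $\Gamma_{ji}$ and $\Gamma_{jr}$ are independent given $V_1,\ldots,V_n$. The off-diagonal terms thus sum to at most $C\bar\delta_j^2+C4^jP(E_n^c)$. The diagonal terms are bounded by (B.7) and (B.9). Taking square roots and summing over layers yields
$$\sqrt N\sum_{j\le J}\|A_{s_j}(d_j-\bar d_j)\|_{L^2}\le C\sum_{j\le J}\gamma^j\rho_j+C\sqrt N\sum_{j\le J}\bar\delta_j+C\sqrt{N4^JP(E_n^c)} .$$
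The $\rho_j$ are uniformly bounded, so the first sum vanishes by dominated convergence. The other terms vanish by assumption. Therefore $\sum_{j\le J}A_{s_j}(\hat\phi_j-\phi_j)=o_P(N^{-1/2})$.

*Fitted signals in the jackknife.* We have $EA_{s_j}(\Gamma_j^2)\le C2^{(2-p)j}(\delta_j+\delta_\pi)^2$. Together with (B.7) and (B.9), this gives
$$E\Big[\mathbf 1_{E_n}\sqrt N\sum_{j\le J}\|\Delta_{s_j}(\hat\phi_j-\phi_j)\|\Big]\le C\sum_{j\le J}\gamma^j(\rho_j+\delta_j+\delta_\pi)\to0 .$$

*Reduction to independent terms.* Decompose $\phi_j=\tau_j(x)+\{\tau_j(X)-\tau_j(x)\}+\varepsilon_j$, and put
$$H_i=\sqrt N\sum_{j\le J}w_{s_j,i}\,\varepsilon_{ji}.$$
By (B.2) and (3.2),
$$\sqrt N\{\hat\tau-\tau(x)\}=\sum_iH_i+O_P(\sqrt Ns^{-b})+o_P(1). \tag{B.10}$$

The vector with entries $\hat\tau-\hat\tau^{[-i]}$ equals $\sum_{j\le J}\Delta_{s_j}(\hat\phi_j)$. Each $\Delta_{s_j}$ annihilates constants. By (B.1) and (B.7), the terms $\tau_j(X)-\tau_j(x)$ contribute a vector of norm $O_P(s^{-b})$ after scaling by $\sqrt N$. Given $X_1,\ldots,X_n$, the residuals are centered and independent across $i$, so
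$$\sqrt N\sum_{j\le J}E\|\Xi_{s_j}\varepsilon_j\|\le C\sqrt N\sum_{j\le J}2^{(2-p)j/2}s_j/n\le C\sqrt{s/n}$$
by (B.6) and the Frobenius bound in Lemma A.3. Consequently,
$$\sum_i\big\{\sqrt N(\hat\tau-\hat\tau^{[-i]})-H_i\big\}^2=o_P(1). \tag{B.11}$$

*Normal approximation.* Let $H_i^K$ be the part of $H_i$ with $j\le K$, and $\Sigma_K$ the part of $\Sigma$ with $j,l\le K$. By (B.6), the $(j,l)$ term of $\Sigma$ is at most $C\gamma^{j+l}$ in absolute value, so $\Sigma_K\to\Sigma<\infty$. Conditional independence, (B.6), (B.7) and Minkowski's inequality give, uniformly in $n$,
$$E\Big\{\sum_i(H_i-H_i^K)\Big\}^2=E\sum_i(H_i-H_i^K)^2\le C\gamma^{2K}. \tag{B.12}$$

For fixed $K$, we have $\max_i|H_i^K|\le C2^KN^{-1/2}\to0$. The conditional variances of the $H_i^K$ sum to
$$\sum_{j,l\le K}N\sum_iw_{s_j,i}w_{s_l,i}C_{jl}(X_i).$$
Boundedness and continuity give $EA_{s_l}(|C_{jl}(X)-C_{jl}(x)|)\to0$. By (B.7) and Lemma A.2, the displayed sum therefore tends to $\Sigma_K$ in probability.

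The conditional Lindeberg theorem now gives $\sum_iH_i^K\xrightarrow{d}\mathcal N(0,\Sigma_K)$, and conditional Chebyshev gives $\sum_i(H_i^K)^2\xrightarrow{P}\Sigma_K$. Letting $K\to\infty$ and using (B.12), we obtain
$$\sum_iH_i\xrightarrow{d}\mathcal N(0,\Sigma),\qquad \sum_iH_i^2\xrightarrow{P}\Sigma,\qquad \max_i|H_i|\xrightarrow{P}0 .$$

*Positivity.* With $a=\kappa\log2/2$, we have
$$\frac2{2^{\kappa j}+2^{\kappa l}}=2^{-\kappa(j+l)/2}\operatorname{sech}\{a(j-l)\}.$$
The Fourier transform of $\operatorname{sech}$ is strictly positive. By Poisson summation, the Toeplitz matrix with entries $\operatorname{sech}\{a(j-l)\}$ has a continuous positive symbol, so it dominates a positive multiple of the identity. Since $(C_{jl}(x))$ is positive semidefinite, $\Sigma\ge c\sum_j2^{-\kappa j}C_{jj}(x)>0$. All assertions now follow from (B.10) and (B.11). ∎

## Appendix C. Learner Verification

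*Proof of Corollary 6.1.* Condition 4.1 is immediate. Inequality (4.1) gives Condition 4.2 with $q=p$ and $\beta=1$, and it gives the same bounds for the laws conditional on $V$. By Lemma A.1, $\mu_{tj}$ has supremum and Lipschitz constant at most $C2^{-(p-1)j}$. In particular, the constant $a$ in the clipping rule exists.

The first two conditional moments of the layer signals given $V=v$ are bounded and continuous in $v$. Integrating over $Z$ gives Condition 4.3. The value $\kappa=2/3$ satisfies (3.2) because $p>4/3$. Undersmoothing holds because $N=o(\sqrt n)$.

We have $m_n\asymp\sqrt n$. One deletion changes a cell average of terms bounded by $2^j$ by at most $2^{j+1}/m_n$, and clipping cannot enlarge this change. Thus $\delta_\pi+\sum_j\delta_j=O(n^{-1/4})=o(N^{-1/2})$ on the whole sample space. This verifies parts (a) and (c) of Condition 4.4.

Except with probability $O(ne^{-c\sqrt n})$, every cell contains at least $m_n+1$ observations from each arm. The once-deleted cell averages are then ordinary means. On the exceptional event the prediction errors are bounded by clipping.

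Condition on all $V_i$ for the propensity fit, and on all $(V_i,T_i)$ for the outcome fits. This fixes the weights and the relevant cell counts. The Lipschitz bounds and (B.6) then give $\rho_{\pi j}\le C(Q^{-1}+n^{-1/4})\le Cn^{-1/(2k_v)}$ and
$$\rho_{\mu j}\le\begin{cases}C\big(2^{-(p-1)j}Q^{-1}+2^{(2-p)j/2}n^{-1/4}\big),&2^j\le n^{1/4},\\ C2^{-(p-1)j},&2^j>n^{1/4}.\end{cases}$$
Since $k_v\le6$ and $p>4/3$,
$$\sum_j\rho_{\mu j}\le C\big(n^{-1/(2k_v)}+n^{-p/8}+n^{-(p-1)/4}\big)\le Cn^{-1/12}.$$
Hence $\sqrt N\sum_j\rho_{\pi j}\rho_{\mu j}\le C\sqrt N\,n^{-1/(2k_v)-1/12}\to0$. This verifies part (b), and Theorem 5.4 applies. ∎
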